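\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\erw}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\rmT}{\mathrm{T}}
\newcommand{\aug}{\mathrm{aug}}
\newcommand{\eqv}{\mathrm{eqv}}
\newcommand{\nom}{\mathrm{nom}}
\newcommand{\nominal}{\textnormal{\textsc{Nom}}}
\newcommand{\augm}{\textnormal{\textsc{Aug}}}
\newcommand{\eqvi}{\textnormal{\textsc{Equi}}}
\newcommand{\sprod}[1]{\langle #1 \rangle}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
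\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Stationary Points of Equivariant and Augmented\\ Neural Networks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nordenfors, Ohlsson and Flinth compared two ways of teaching a symmetry to a neural network: augmenting the data, and constraining the layers. They proved that if the projections onto the admissible and the equivariant layers commute, both have the same equivariant stationary points, and that for unitary parametrizations the augmented gradient flow preserves the equivariant layers. We give a short, self-contained proof of the full theorem. The original proof computes the augmented gradient by averaging over the group. We only check, following Palais, that its admissible part is tangent to the equivariant layers. On those layers the two risks are the same function, and both claims follow. The same viewpoint gives two of the three implications in the accompanying stability theorem. We show by example that the third needs a stronger hypothesis.
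\end{abstract}

\section{Introduction}
Many learning tasks have a symmetry that is known before any data are seen. The label of a microscopy image, for instance, does not depend on how the slide was turned. There are two standard ways to pass such knowledge to a neural network. One can build it into the \emph{architecture}, by allowing only layers that commute with the symmetry group $G$. Or one can build it into the \emph{data}, by training on randomly transformed samples.

\citet{nof} placed the two strategies in a common parameter space. An architecture is an affine space $\calL$ of admissible layers, and its equivariant version is the intersection $\calE=\calL\cap\calH_G$ with the space $\calH_G$ of all equivariant layers. Their main theorem assumes a \emph{compatibility condition}, namely that the orthogonal projections associated with $\calL$ and $\calH_G$ commute, and has two conclusions.
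\begin{enumerate}[(i)]
\item Augmented and equivariant training have the same stationary points in $\calE$. These include all points of $\calE$ that are stationary for ordinary training.
\item If the layers are parametrized unitarily, augmented training that starts in $\calE$ stays there.
\end{enumerate}

In this note we give a simpler proof of this result (Theorem~\ref{th:main}). An equivariant network cannot tell augmented data from the original data, so the equivariant objective is a restriction of \emph{both} other objectives. Since critical points survive restriction, all that remains of (i) is to show that a point which is critical along $\calE$ is critical for augmented training. That statement and (ii) come from a single fact: at a point of $\calE$, the direction of steepest descent for the augmented risk on $\calL$ is tangent to $\calE$.

\subsection{Related work}
The only earlier proof of the whole theorem that we know of is the original one \citep[Section~3.2 and Appendix~D]{nof}. It starts, as we do, from the rule by which a network transforms when $G$ acts on its weights. It then takes four steps. The augmented risk is rewritten as an average of the nominal risk over an orbit in weight space, using that the Haar measure is invariant under inversion. This average is differentiated under the integral sign. The result is identified as a projection by the twirling formula. Finally, the product of the two commuting projections is shown to be the projection associated with $\calE$. The inclusions between the stationary sets are then read off from the resulting gradient identity, on which the later account of \citet{nf25} also rests. Our proof needs neither the four steps nor the identity.

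The ideas that we use in their place are not new individually. That the gradient of an invariant function at a symmetric point is itself symmetric is the argument behind the principle of symmetric criticality of \citet{palais}. Symmetric subspaces preserved by training appear in \citet{simsek} for permutations of neurons, and in \citet{dong} for Bayesian networks trained on augmented data. That augmentation has no effect on an equivariant model is noted by, among others, \citet{wang}, and \citet{maass} prove a mean-field counterpart of our Lemma~\ref{lem:risk}.

Palais' principle cannot be applied on $\calL$, since a compatible $\calL$ need not be invariant under $G$. The closest work in this respect is \citet[Section~3.1]{xie}, on parameter symmetries that leave the network function unchanged. They extend the principle to non-invariant linear subspaces under an orthogonal splitting condition, which is equivalent to compatibility, and they observe that gradient descent stays in the corresponding fixed subspace. Read for a general invariant function and combined with Lemma~\ref{lem:risk}, their lemma would give the non-trivial inclusion in (i). We do not invoke it, and we do not need the splitting. Our contribution is to show that the entire theorem of \citet{nof} reduces to one tangency statement, which follows directly from the commutation of the projections.

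\section{Mathematical framework}
We use the framework of \citet{nof}. Let $X=X_0,X_1,\dots,X_N=Y$ be finite-dimensional real inner product spaces, and fix non-linearities $\sigma_i:X_{i+1}\to X_{i+1}$. A tuple of linear layers $A=(A_i)$ in $\calH=\bigoplus_{i=0}^{N-1}\Hom(X_i,X_{i+1})$ defines the network
\[
\Phi_A=(\sigma_{N-1}\circ A_{N-1})\circ\dots\circ(\sigma_0\circ A_0).
\]
We give $\calH$ the inner product $\sprod{A,B}=\sum_i\tr(A_i^*B_i)$. The \emph{admissible} layers form an affine subspace $\calL\subseteq\calH$, with tangent space $\rmT\calL$.

\subsection{Representations and equivariance}
Let a group $G$ act on each $X_i$ through a representation $\rho_i$. We write $gx$ for $\rho_i(g)x$. The group then acts linearly on $\calH$ by
\[
(gA)_i=\rho_{i+1}(g)A_i\rho_i(g)^{-1}.
\]
If the $\rho_i$ are unitary, so is this action, because the trace is invariant under conjugation. Its fixed points are the tuples of equivariant layers,
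\[
\calH_G=\{A\in\calH \mid gA=A \text{ for all } g\in G\}.
\]

\subsection{The two strategies}
Given a distribution $\calD$ on $X\times Y$ and a loss $\ell:Y\times Y\to\R$, ordinary training minimizes the \emph{nominal risk} $R(A)=\erw_\calD\,\ell(\Phi_A(x),y)$ over $\calL$.

\paragraph{Strategy 1: Equivariant layers} Minimize $R$ over $\calE=\calL\cap\calH_G$ only. This affine space is taken to be non-empty, and its tangent space is $\rmT\calE=\rmT\calL\cap\calH_G$.

\paragraph{Strategy 2: Augmented data} Keep all of $\calL$, and minimize the \emph{augmented risk}
\begin{equation}\label{eq:aug}
R^\aug(A)=\int_G\erw_\calD\,\ell(\Phi_A(gx),gy)\,\dd\mu(g).
\end{equation}
Here $\mu$ is the Haar probability measure of $G$, which is preserved by every translation $g\mapsto hg$.

\section{The gradient flows on \texorpdfstring{$\calE$}{E}}
Fix a base point $A^0\in\calE$, and parametrize $\calL$ and $\calE$ as $A^0+Lc$ and $A^0+Ec$, where the embedding operators $L$ and $E$ are injective linear maps with ranges $\rmT\calL$ and $\rmT\calE$. By the chain rule, gradient flow in the coefficients $c$ moves the layers according to
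\[
\nominal:\ \dot A=-LL^*\nabla R(A),\qquad
\augm:\ \dot A=-LL^*\nabla R^\aug(A),\qquad
\eqvi:\ \dot A=-EE^*\nabla R(A).
\]
We denote by $S^\nom$, $S^\aug$ and $S^\eqv$ the sets of points \emph{of $\calE$} at which the respective right-hand sides vanish. The operator $L$ is called \emph{partially unitary} if $L^*L=\id$, and likewise for $E$.

The three standing assumptions are those of \citet{nof}.

\begin{assumption}\label{ass:unitary}
$G$ is compact and every $\rho_i$ is unitary.
\end{assumption}
\begin{assumption}\label{ass:sigma}
$\sigma_i(gx)=g\sigma_i(x)$ for all $i$, all $g\in G$ and all $x\in X_{i+1}$.
\end{assumption}
\begin{assumption}\label{ass:loss}
$\ell(gy,gy')=\ell(y,y')$ for all $g\in G$ and $y,y'\in Y$.
\end{assumption}

We also spell out the regularity that is implicit in their statement. The risks are finite, and differentiable wherever their gradients appear. When we speak of \emph{the flow} of \augm, we mean that its vector field is continuous and that solutions are determined by their initial values. This holds, for example, if $\nabla R^\aug$ is locally Lipschitz. Appendix~\ref{app:unique} shows that uniqueness cannot be dispensed with.

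\subsection{The compatibility condition}
Let $\Pi_\calL$ and $\Pi_G$ be the orthogonal projections of $\calH$ onto $\rmT\calL$ and $\calH_G$.

\begin{definition}[\citealp{nof}]
The \emph{compatibility condition} is the identity $\Pi_\calL\Pi_G=\Pi_G\Pi_\calL$.
\end{definition}

The condition does not force $G$ to preserve $\calL$ (see Example~\ref{ex:stab}). For that reason we will use the symmetry in the ambient space $\calH$, and project afterwards.

\subsection{Stationary points}
Here is the theorem.

\begin{theorem}[\citealp{nof}]\label{th:main}
Suppose that the compatibility condition holds.
\begin{enumerate}
\item $S^\nom\subseteq S^\eqv=S^\aug$.
\item If $L$ and $E$ are partially unitary, the flow of \augm{} leaves $\calE$ invariant.
\end{enumerate}
\end{theorem}

All that we need to know about networks and data is contained in the following lemma, which involves no derivatives.

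\begin{lemma}\label{lem:risk}
The function $R^\aug$ is $G$-invariant on $\calH$, and equals $R$ on $\calH_G$.
\end{lemma}

\begin{proof}
For $h\in G$, Assumption~\ref{ass:sigma} gives $\sigma_i\circ(hA)_i=\rho_{i+1}(h)\circ(\sigma_i\circ A_i)\circ\rho_i(h)^{-1}$. When these maps are composed the inner factors cancel, so $\Phi_{hA}(hx)=h\Phi_A(x)$. By Assumption~\ref{ass:loss},
\begin{equation}\label{eq:joint}
\ell(\Phi_{hA}(hx),hy)=\ell(\Phi_A(x),y).
\end{equation}
Substituting $hg$ for $g$ in the integral defining $R^\aug(hA)$ therefore turns it into $R^\aug(A)$. If $A\in\calH_G$, then \eqref{eq:joint} says that the integrand in \eqref{eq:aug} is constantly equal to $R(A)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $A\in\calE$, and put $W=\nabla R^\aug(A)$ and $V=\Pi_\calL W$. Differentiating the identity $R^\aug(gB)=R^\aug(B)$ at the fixed point $B=A$ gives $g^*W=W$ for every $g\in G$. As $g^*=g^{-1}$, this means $W\in\calH_G$. By compatibility, $\Pi_GV=\Pi_\calL\Pi_GW=V$. Hence
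\begin{equation}\label{eq:tangent}
V\in\rmT\calL\cap\calH_G=\rmT\calE.
\end{equation}

\underline{Part 1:} The kernels of $LL^*$ and $EE^*$ are $\rmT\calL^\perp$ and $\rmT\calE^\perp$. Thus $A$ lies in $S^\nom$, $S^\aug$ or $S^\eqv$ exactly when it is a critical point of $R|_\calL$, $R^\aug|_\calL$ or $R|_\calE$, respectively. By Lemma~\ref{lem:risk}, the third function is a restriction of each of the first two, so $S^\nom\cup S^\aug\subseteq S^\eqv$. Conversely, let $A\in S^\eqv$. By \eqref{eq:tangent}, the line $A+tV$ lies in $\calE$, and so
\[
0=\frac{\dd}{\dd t}\Big|_{t=0}R(A+tV)=\frac{\dd}{\dd t}\Big|_{t=0}R^\aug(A+tV)=\sprod{W,V}=\Vert V\Vert^2.
\]
Thus $W\in\rmT\calL^\perp$, that is, $A\in S^\aug$.

\underline{Part 2:} If $L^*L=\id$, then $LL^*=\Pi_\calL$, so the velocity of \augm{} at $A$ is $-V$. By \eqref{eq:tangent}, the vector field of \augm{} is tangent to $\calE$ at every point of $\calE$. Hence $\calE$ is invariant.
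\end{proof}

The last sentence is the standard passage from tangency to invariance, with which the original proof also ends. Its justification is recalled in Appendix~\ref{app:unique}.

\begin{remark}
The proof gives slightly more.
\begin{enumerate}
\item Part 2 uses nothing about $E$, and it uses only $LL^*W\in\rmT\calE$ about $L$. It therefore holds for every embedding operator with $LL^*\calH_G\subseteq\calH_G$, unitary or not.
\item The gradient identity of \citet{nof} comes out as a corollary. Since $R^\aug=R$ on $\calE$, the vectors $V$ and $\nabla R(A)$ have the same inner product with each element of $\rmT\calE$. By \eqref{eq:tangent}, $V$ is then the orthogonal projection of $\nabla R(A)$ onto $\rmT\calE$. For partially unitary $L$ and $E$, the flows of \augm{} and \eqvi{} thus coincide on $\calE$.
\end{enumerate}
\end{remark}

\subsection{Stability}
This subsection is not needed for Theorem~\ref{th:main}. Suppose that the risks are twice continuously differentiable. A stationary point is \emph{strictly stable} for \nominal, \augm{} or \eqvi{} if the Hessian of $R|_\calL$, $R^\aug|_\calL$ or $R|_\calE$, respectively, is positive definite there. \citet[Section~3.3]{nof} state three implications between these notions, and derive them with the help of a formula for the Hessian of $R^\aug$. Two of them need neither that formula nor compatibility.

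\begin{proposition}
A point of $\calE$ that is strictly stable for \nominal{} or for \augm{} is strictly stable for \eqvi.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:risk}, $R|_\calE$ is a restriction of both $R|_\calL$ and $R^\aug|_\calL$. A vanishing derivative and a positive definite Hessian are inherited by restrictions to affine subspaces.
\end{proof}

The third implication is that strict stability for \nominal{} gives strict stability for \augm. Compatibility alone does not suffice for this.

\begin{example}\label{ex:stab}
Let $G=\Z_4$ act on $X=\R^3$ by quarter turns about the axis $e_3$, and trivially on $Y=\R$. Take the one-layer network $\Phi_a(x)=\sprod{a,x}^2$, with $a\in\calH=\R^3$, and the loss $\ell(y,y')=yy'$. Assumptions~\ref{ass:unitary}--\ref{ass:loss} hold. For $\calL=\{a\mid a_2=0\}$, the projections $\Pi_\calL=\diag(1,0,1)$ and $\Pi_G=\diag(0,0,1)$ commute, although $\calL$ is not invariant.

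Let $\calD$ be uniform on $(e_1,1)$, $(2e_2,-1)$ and $(e_3,1)$. The inputs lie in different orbits, so the labels come from an invariant target. Augmentation replaces both $a_1^2$ and $a_2^2$ by their mean, which gives
\[
R(a)=\tfrac13(a_1^2-4a_2^2+a_3^2),\qquad R^\aug(a)=-\tfrac12(a_1^2+a_2^2)+\tfrac13a_3^2 .
\]
On $\calL$, the origin is a non-degenerate minimum of $R$ and a saddle of $R^\aug$. It is strictly stable for \nominal{} and \eqvi, and unstable for \augm.
\end{example}

The argument in \citet{nof} evaluates the Hessian of $R$ on group translates of admissible directions. In the example, these translates leave $\rmT\calL$. If $\calL$ is $G$-invariant, as it is for most of the architectures they consider, this cannot happen and their argument applies.

\section{Conclusion}
The main theorem of \citet{nof} rests on two properties of the augmented risk: it is invariant, and it agrees with the nominal risk on equivariant layers. The first, together with compatibility, makes the steepest admissible direction tangent to $\calE$. The second identifies the objective along $\calE$. No formula for the augmented gradient or for any of the projections is required, and the invariance of the Haar measure enters through a single substitution.

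\appendix

\section{From tangency to invariance}\label{app:unique}
Peano's theorem states that a continuous vector field on a finite-dimensional affine space has a local integral curve through every point \citep[Chapter~II]{hartman}. Consider a continuous field on $\calL$ that has unique solutions and is tangent to $\calE$. Suppose that a solution $A(t)$ with $A(0)\in\calE$ leaves $\calE$, and let $t_0=\inf\{t\geq0\mid A(t)\notin\calE\}$. Then $A(t_0)\in\calE$, because $\calE$ is closed. Peano's theorem, applied on $\calE$, gives a solution through $A(t_0)$ that stays in $\calE$ for a positive time. By uniqueness it agrees with $A(t)$, contradicting the choice of $t_0$.

Without uniqueness, Part 2 of Theorem~\ref{th:main} would be false. Let $G=\{\pm1\}$ act on $X=\R$ by multiplication and trivially on $Y=\R$. Take $\Phi_a(x)=|ax|^{3/2}$, the loss $\ell(y,y')=-yy'$, the single sample $(1,1)$, and $\calL=\calH=\R$ with $L=\id$. Then $\calE=\{0\}$, and $R^\aug(a)=-|a|^{3/2}$ is continuously differentiable. Yet $a(t)=\tfrac{9}{16}t^2$, $t\geq 0$, solves the equation of \augm{} and leaves $\calE$ at once.

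\end{document}
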